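# How Many Latent Confounders Can a Sample Verify?

Claude

*Autonomous unpublished manuscript*

## Abstract

Genin (2021) showed that, in linear non-Gaussian acyclic models (LiNGAMs), the hypothesis that more than $k$ hidden variables are needed is statistically verifiable. That result allows the sample to grow without bound. We ask how large $k$ can be at a given sample size: how many confounders can $n$ observations of $p$ variables establish with 95% confidence, if nature cooperates? With exact measurements there is no limit. A single confidence bound, computed from 32 observations and valid for every LiNGAM, can establish arbitrarily many confounders. With Gaussian measurement error and subgaussian tails, the answer lies between $(\log n)^{p-o(1)}$ and $(\log n)^{p+2+o(1)}$. The upper bound comes from an approximate form of parsimony. In any faithful model of this kind, all but $(\log(1/\epsilon))^{p+2+o(1)}$ hidden variables can be absorbed into the noise terms of the rest. Doing so changes the distribution of the measurements by at most $\epsilon$ in total variation and preserves every total effect among the observed variables.

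## 1 Introduction

Shimizu et al. [2006] proved that non-Gaussian noise identifies a linear acyclic causal model when every variable is observed. Hoyer et al. [2008] and Salehkaleybar et al. [2020] extended the theory to hidden variables. Genin [2021] organizes the resulting distributions by the size of their most *parsimonious* model. He shows that a hidden variable can be absorbed into another noise term when two columns of the mixing matrix are proportional, and that otherwise a faithful model cannot be made smaller (his Lemma 4.1 and Theorem 4.3). He also shows, for faithful models with bounded coefficients, that needing more than $k$ hidden variables is an open condition in the weak topology (his Theorem 6.5). For continuous distributions it follows that lower bounds on the number of confounders can be verified with error control at every sample size.

So data can reveal the existence of variables that nobody measured. How many? Topological criteria [Genin and Mayo-Wilson, 2024, Boeken et al., 2026] say which hypotheses can eventually be verified, but not what is within reach at sample size $n$. The cumulant rank conditions of Schkoda et al. [2024] count confounders, but their guarantees are asymptotic. To our knowledge, it has not been asked whether $n$ observations impose any ceiling at all.

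Let $K(n)$ be the largest value that a valid lower confidence bound on the number of hidden variables reaches with probability one half, under the most favorable subgaussian model. One might guess that $K(n)$ is at most about $n$, since $n$ hidden coin flips suffice to generate any $n$ given points. That guess is far off in both of the settings in Table 1.

Table 1: Number of confounders verifiable from $n$ observations of $p\geq 2$ variables

| Measurement | At least | At most |
|---|---|---|
| Exact (95% confidence, $n\geq32$) | $\infty$ | |
| Gaussian error | $c\,(\log n/\log\log n)^p$ | $C(\log n)^{p+2}(\log\log n)^2$ |

The question is one of one-sided inference in the sense of Donoho [1988]. Its closest relative is the statistical degree of Polyanskiy and Wu [2020]: a univariate Gaussian mixture with subgaussian mixing distribution is indistinguishable, at sample size $n$, from one with $O(\log n)$ components. We borrow from that literature the strategy of matching moments. But mixtures form a convex set, so their components can be reweighted freely. Confounders combine by convolution, and a noise distribution usually has no fractional convolution powers. For convolutions, Diakonikolas et al. [2016] approximate sums of Bernoulli variables by sums with $O(\log(1/\epsilon))$ distinct parameters. Our summands belong to no parametric family.

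Two facts overcome this difficulty. Fractional convolution powers do exist up to any prescribed moment order, provided that the exponent is large enough (Lemma 5.1). And Carathéodory's theorem has an approximate version in which every weight is either an integer or large (Lemma 5.2).

Section 4 treats exact measurement. Sections 5 and 6 prove the upper and lower bounds under Gaussian error. Section 7 states the main result and draws a consequence for causal discovery.

## 2 Technical Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathrm{TV}$ for total variation distance. Constants count as Gaussian random variables. A random vector is a **$d$-sum** if it is a sum of $d$ independent random vectors, each confined to a line through the origin. Summands may vanish.

A random vector $X$ is **light-tailed** if $\mathbb E e^{t\cdot(X-\mathbb EX)}\leq e^{|t|^2/2}$ for all $t$. Every subgaussian vector is light-tailed in suitable units, and so is every $X$ with $|X|\leq1$. By Jensen's inequality, independent summands of a light-tailed vector are light-tailed. If $X$ is centered and light-tailed, then

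$$\mathbb E(t\cdot X)^{2r}\leq 2^{r+1}r!\,|t|^{2r}.\tag{1}$$

Joint cumulants add over independent summands. A joint moment of order $r$ is a sum, over the at most $r^r$ partitions of an $r$-element set, of products of cumulants. The inverse formula has coefficients of size at most $r!$. By Hölder's inequality, every joint cumulant $\kappa$ of order $r$ therefore satisfies

$$|\kappa|\leq r^{2r}\,\mathbb E\max_i|X_i|^r.\tag{2}$$

We use the following two results.

**Theorem 2.1** (see Curto and Fialkow [1991]). *If $\mu_0=1$ and the matrix $(\mu_{a+b})_{0\leq a,b\leq m}$ is positive definite, then $\mu_0,\dots,\mu_{2m}$ are the moments of a finitely supported probability measure on $\mathbb R$.*

**Theorem 2.2** (Tropp [2012]). *Let $\Gamma$ be a finite sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $1/q$, with $\mathbb E\Gamma=I$. Then $\Gamma\succeq I/2$ with probability at least $1-De^{-q/8}$.*

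## 3 Linear Causal Models with Hidden Variables

Fix $p\geq2$. A **model** $M$ is a finite system $\mathbf X=A\mathbf X+\mathbf e$ in which the graph of $A$ is acyclic and the noise terms $e_j$ are independent and non-Gaussian. The first $p$ variables are observed and the other $\ell(M)$ are hidden. The numbering need not follow the causal order. Let $B=(I-A)^{-1}$. The model is **faithful** if $B_{ij}\neq0$ whenever there is a directed path from $j$ to $i$.

Let $b_j\in\mathbb R^p$ be the observed part of column $j$ of $B$. The observed vector is the $(p+\ell(M))$-sum

$$\mathbf O=\sum_j b_je_j.$$

The invertible matrix $(b_1,\dots,b_p)$ records the **total effects** among observed variables. In a faithful model it also determines their ancestry relations.

The next lemma is the reduction to canonical models of Hoyer et al. [2008], applied to a subset of the hidden variables.

**Lemma 3.1.** *Let $M$ be faithful and let $J$ be a set of its hidden variables. Let $e'_1,\dots,e'_p$ be translates of $e_1,\dots,e_p$, and let $e'_j$, $j\in J$, be any further independent non-Gaussian variables. There is a faithful model $M'$ with $|J|$ hidden variables, the same total effects as $M$, and observed vector $\sum_{j\leq p}b_je'_j+\sum_{j\in J}b_je'_j$.*

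*Proof of Lemma 3.1.* Restrict $B$ to $\{1,\dots,p\}\cup J$ and set the off-diagonal entries in the rows $J$ to zero. Call the result $B'$. Write $j\prec i$ if $i$ is observed and $M$ has a directed path from $j$ to $i\neq j$. This is a strict partial order, and by faithfulness it is exactly the off-diagonal support of $B'$. Hence $A'=I-(B')^{-1}=-\sum_{r\geq1}(I-B')^r$ is supported on $\prec$. So $A'$ is acyclic, and a path from $j$ to $i$ in its graph implies $B'_{ij}\neq0$. $\square$

We call such an $M'$ a **thinning** of $M$.

For $\sigma\geq0$, let $P_{M,\sigma}$ be the law of $\mathbf O+\sigma Z$, where $Z$ is an independent standard Gaussian vector. Fix $\alpha\in(0,1/2)$. An **$\alpha$-bound** is a measurable function $L:(\mathbb R^p)^n\to\{0,1,2,\dots\}$ such that

$$P_{M,\sigma}^n\big(L>\ell(M)\big)\leq\alpha\quad\text{for every model }M.$$

This requirement assumes nothing about tails, coefficients or faithfulness. Since it applies to parsimonious models, $L$ is a lower confidence bound for the least number of hidden variables that can generate the data.

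Let $K_\sigma(n)$ be the supremum of those $k$ for which some $\alpha$-bound and some faithful model with light-tailed $\mathbf O$ satisfy $P^n_{M,\sigma}(L\geq k)\geq1/2$.

## 4 Counting Confounders from Exact Measurements

Two random vertices of a high-dimensional cube lie at a nearly deterministic distance from each other. We project the cube generically into the plane, where that distance can still be read from the difference of two observations. A sum along few lines cannot reproduce this concentration. What matters in the next lemma is that $13/16$ does not depend on $d$.

**Lemma 4.1.** *For every $d\geq1$ and $\zeta\in(0,1)$ there is a finite union of closed discs $S\subset\{w\in\mathbb R^2:0<|w|<\zeta\}$ with the following properties.*

1. *For every $d$-sum in $\mathbb R^2$, the difference of two independent copies lies in $S$ with probability at most $13/16$.*
2. *For some faithful model with absolutely continuous noise and $|\mathbf O|\leq1$, the difference of two independent copies of $(O_1,O_2)$ lies in $S$ with probability at least $1-\zeta$.*

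*Proof of Lemma 4.1.* Let $\delta=1/(6d)$, and on $\mathbb R^N$ put $\|x\|^2=\frac2N\sum_i x_i^2$. By the law of large numbers we can choose $N$ so that the difference $x$ of two independent uniform points of $\{0,1\}^N$ satisfies

$$\big|\|x\|^2-1\big|\leq\delta^2/2\tag{3}$$

with probability at least $1-\zeta$.

Choose $v_1,\dots,v_N\in\mathbb R^2$ with algebraically independent coordinates and $\sum_i|v_i|<\zeta/2$. Put $v(x)=\sum_ix_iv_i$. The map $v$ is injective on $\mathbb Q^N$. Moreover, for rational $x,y$,

$$\det(v(x),v(y))=\sum_{i<j}(x_iy_j-x_jy_i)\det(v_i,v_j)$$

vanishes only if $x,y$ are linearly dependent. Since $H=\{0,\pm\frac12,\pm1\}^N$ is finite, there is $\gamma\in(0,\zeta/2)$ such that, for $x,y,z\in H$:

- (a) if $|v(x+y-z)|\leq3\gamma$, then $x+y=z$;
- (b) if $v(x)$ and $v(y)$ are within $\gamma$ of one line through the origin, then $x,y$ are linearly dependent.

Say that $w$ **codes** $x\in H$ if $|w-v(x)|\leq\gamma$. By (a), $w$ codes at most one $x$. Let $\rho(w)=\|x\|$ if it does, and $\rho(w)=\infty$ if it codes nothing. Let $S$ consist of the points that code some $x\in\{0,\pm1\}^N$ satisfying (3). Then $S\subset\{0<|w|<\zeta\}$.

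For (2), take $N$ hidden fair Bernoulli variables, the $i$-th acting on $(O_1,O_2)$ with coefficients $v_i$, and no other edges. Add a small uniform variable to each of them, and give each observed variable a small uniform noise term. These perturbations can be chosen to move the difference of two observations by at most $\gamma/2$ and to keep $|\mathbf O|\leq1$.

For (1), write the difference as $W=\sum_{j\leq d}W_j$. Here $W_j=Y_j-Y_j'$, where $Y_j,Y'_j$ are independent copies of the $j$-th summand. Suppose for a contradiction that $\mathbb P(W\in S)>13/16$. For $J\subseteq\{1,\dots,d\}$ let $W_J=\sum_{j\in J}W_j$.

*Every partial sum has concentrated norm.* Let $U=W_J$ and $U'=W-U$. By symmetry, $U-U'$ has the law of $W$. So with probability greater than $5/8$, both $U+U'$ and $U-U'$ lie in $S$. If they code $x$ and $y$, then $U$ and $U'$ code $(x+y)/2$ and $(x-y)/2$. The parallelogram law gives

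$$|\rho(U)^2+\rho(U')^2-1|\leq\delta^2/2.$$

Since $U'$ is independent of $U$, we may fix a favorable value of $U'$. We obtain a number $r_J\geq0$ with

$$\mathbb P\big(r_J\leq\rho(W_J)\leq r_J+\delta\big)>5/8.\tag{4}$$

*Single terms are small.* Suppose $r_{\{j\}}>\delta$. By (b), the nonzero vectors that $W_j$ can code are proportional, and proportional nonzero elements of $H$ have ratio $\pm1$, $\pm2$ or $\pm\frac12$. As $r_{\{j\}}+\delta<2r_{\{j\}}$, (4) yields one $x\neq0$ such that $W_j$ codes $\pm x$ with probability $q>5/8$.

Join two points of the plane when their difference codes $\pm x$. This graph has no triangle, because $|v(x)|>3\gamma$. We apply the usual proof of Mantel's theorem. Let $g(y)$ be the probability that $Y_j$ is joined to $y$. Joined points satisfy $g(y)+g(y')\leq1$. Integrating over joined pairs gives $2\,\mathbb Eg(Y_j)^2\leq q$. Since $\mathbb Eg(Y_j)=q$, we get $q\leq1/2$, which is impossible. So $r_{\{j\}}\leq\delta$ for all $j$.

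*Few small terms have a small sum.* Write $[j]=\{1,\dots,j\}$. The events in (4) for $[j-1]$ and for $\{j\}$ are independent, so both hold with probability greater than $25/64>3/8$. Hence they can hold together with the event for $[j]$. When all three hold, (a) shows that the coded vectors add. Therefore $r_{[j]}\leq r_{[j-1]}+3\delta$.

It follows that $\rho(W)\leq3d\delta=1/2$ with probability greater than $5/8$. But $\rho>1/2$ on $S$, and $\mathbb P(W\in S)>13/16$. This is a contradiction. $\square$

**Theorem 4.2.** *Let $\sigma=0$ and $(13/16)^{r-1}\leq\alpha$. There is an $\alpha$-bound $L$ on $2r$ observations such that, for every $k\geq1$, some faithful model with absolutely continuous noise and $|\mathbf O|\leq1$ gives $L=k$ with probability at least $1-1/k$.*

*Proof of Theorem 4.2.* Choose $S_k$ by Lemma 4.1 with $d=p+k-1$, taking $\zeta\leq1/(rk)$ so small that $S_k$ misses $S_1,\dots,S_{k-1}$. Split the sample into $r$ pairs and form the differences of the first two coordinates. Let $L=k$ if all $r$ differences lie in $S_k$, and $L=0$ if there is no such $k$. Part (2) of the lemma gives the last assertion.

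Under an arbitrary model $M$, let $q_k$ be the probability that one difference lies in $S_k$. Then $\sum_kq_k\leq1$, and $q_k\leq13/16$ for $k>\ell(M)$. Thus

$$\mathbb P(L>\ell(M))=\sum_{k>\ell(M)}q_k^r\leq(13/16)^{r-1}.\qquad\square$$

Since $(13/16)^{15}<0.05$, thirty-two observations suffice for 95% confidence. In general the theorem uses $O(\log(1/\alpha))$ observations, and that order is optimal.

**Theorem 4.3.** *If $n<\frac12\log\frac1{2\alpha}$, then $K_0(n)\leq n$.*

*Proof of Theorem 4.3.* Given $x=(x_1,\dots,x_n)$, consider the model with $n$ hidden Bernoulli$(1/(n+1))$ variables, coefficient vectors $x_1,\dots,x_n$, and no other edges. The $i$-th hidden variable is the only nonzero one with probability $\frac1n(\frac n{n+1})^n>\frac1{en}$. Let the noise terms of the observed variables vanish with probability close enough to one. Then the observed law $Q_x$ satisfies $Q_x\geq\frac1{en}\sum_i\delta_{x_i}$, so

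$$Q_x^n\geq(en)^{-n}\sum_\pi\delta_{\pi x},$$

where $\pi$ ranges over permutations. Average over $x$ drawn from $P^n_{M,0}$. For any $\alpha$-bound $L$ and any model $M$,

$$\alpha\geq n!\,(en)^{-n}P^n_{M,0}(L>n)\geq e^{-2n}P^n_{M,0}(L>n).$$

So $P^n_{M,0}(L>n)<1/2$. $\square$

## 5 Approximately Parsimonious Models

We would like a few hidden variables to stand in for all the others. Giving a variable weight $w$ should mean multiplying its cumulants by $w$. For integer $w$ one adds independent copies. For other $w$ the resulting numbers need not be cumulants of any distribution. The next lemma shows that the obstruction disappears for large $w$. The threshold is analogous to that of FitzGerald and Horn [1977] for entrywise powers of matrices.

**Lemma 5.1.** *Let $\xi$ be non-Gaussian with all moments finite, and let $m\geq1$ be an integer. Let $w$ be a positive integer or a real number at least $m$. There is a non-Gaussian $\xi'$, with all moments finite, whose cumulants of orders $1,\dots,2m$ are $w$ times those of $\xi$.*

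*Proof of Lemma 5.1.* For integer $w$, a sum of $w$ independent copies is non-Gaussian by Cramér's theorem. Suppose $w\geq m$. We work with formal power series. Call $\sum c_{ab}s^at^b$ *positive* if the matrix $(c_{ab})$ is positive semidefinite. Each square truncation of a positive series is a sum of terms $f(s)f(t)$, so products of positive series are positive.

Let $g(s)=\sum_a\mathbb E\xi^a\,s^a/a!$, and define polynomials $h_a$ by $e^{sx}/g(s)=\sum_ah_a(x)s^a$. Then $h_0=1$, $h_1(x)=x-\mathbb E\xi$, and $\mathbb Eh_a(\xi)=0$ for $a\geq1$. Hence

$$R(s,t):=\frac{g(s+t)}{g(s)g(t)}-1=\sum_{a,b\geq1}\mathbb E[h_a(\xi)h_b(\xi)]\,s^at^b$$

is positive. Write $g(s)^w=\sum_a\mu_as^a/a!$. By the binomial series,

$$\sum_{a,b}\frac{\mu_{a+b}}{a!\,b!}s^at^b=g(s+t)^w=\sum_{r\geq0}\binom wr g(s)^wg(t)^wR(s,t)^r.$$

In the $r$-th term, every monomial has both exponents at least $r$. Evaluate the quadratic form of the coefficient matrix on a nonzero vector $(x_0,\dots,x_m)$ whose last nonzero entry is $x_a$. The terms $r>a$ contribute nothing. The terms $r<a$ contribute nonnegative amounts, since $\binom wr>0$ for $r\leq m$. The term $r=a$ contributes $\binom wa x_a^2(\operatorname{Var}\xi)^a>0$.

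So $(\mu_{a+b})_{a,b\leq m}$ is positive definite, and Theorem 2.1 supplies $\xi'$. It has finite support and positive variance, so it is not Gaussian. $\square$

Carathéodory's theorem rewrites a sum of vectors in $\mathbb R^D$ as a nonnegative combination of $D$ of them. Its weights may be small fractions, which Lemma 5.1 cannot realize. The next lemma avoids such weights. Its proof is in the Appendix.

**Lemma 5.2.** *Let $F_1,\dots,F_N\in\mathbb R^D$ satisfy $\sum_j|F_j|\leq1$. Let $m\geq1$ and $0<\epsilon\leq1/2$. There are weights $w_j\in\{0,1,2,\dots\}\cup[m,\infty)$ such that*

$$\Big|\sum_jw_jF_j-\sum_jF_j\Big|\leq\epsilon$$

*and at most $CmD\log(2D)\log(D/\epsilon)$ of them are nonzero. The constant $C$ is absolute.*

**Theorem 5.3.** *Let $\sigma>0$ and $0<\epsilon\leq1/20$. Every faithful model $M$ with light-tailed $\mathbf O$ has a thinning $M'$ such that*

$$\mathrm{TV}(P_{M,\sigma},P_{M',\sigma})\leq\epsilon\qquad\text{and}\qquad\ell(M')\leq C\Big(\log\frac1\epsilon\Big)^{p+2}\Big(\log\log\frac1\epsilon\Big)^2,$$

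*where $C$ depends only on $p$ and $\sigma$.*

*Proof of Theorem 5.3.* Discard hidden variables with $b_j=0$. Each remaining $Y_j=b_je_j$ is light-tailed, so $e_j$ has all moments. Center the noise terms. The mean of $\mathbf O$ can be restored at the end by translating $e_1,\dots,e_p$. Fix an integer $m\geq2$, and call a quantity *moderate* if it is at most $m^{Cm}$ with $C$ depending only on $p$.

*Matching cumulants.* For hidden $j$, let $F_j\in\mathbb R^D$ list the joint cumulants of $Y_j$ of orders $2,\dots,2m$. Here $D\leq(2m+1)^p$. Let tildes denote independent copies. Even moments are superadditive over independent symmetric summands, so for each coordinate $i$,

$$\sum_j\mathbb EY_{ji}^{2r}\leq\sum_j\mathbb E(Y_{ji}-\tilde Y_{ji})^{2r}\leq\mathbb E(O_i-\tilde O_i)^{2r}\leq4^r\,\mathbb EO_i^{2r}.$$

For $2\leq r\leq2m$ we have $\max_i|y_i|^r\leq\sum_i(y_i^2+y_i^{2m})$. With (1) and (2), this shows that $\sum_j|F_j|$ is moderate, however many hidden variables there are.

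Let $\epsilon_1\leq1/2$ have moderate reciprocal. After rescaling, Lemma 5.2 gives weights with $|\sum_j(w_j-1)F_j|\leq\epsilon_1$, of which at most

$$C\,m\cdot m^p\cdot\log m\cdot m\log m=Cm^{p+2}(\log m)^2\tag{5}$$

are nonzero. Keep the hidden variables with nonzero weight, and replace each of their noise terms using Lemma 5.1. The cumulant vector $F_j$ becomes $w_jF_j$. Lemma 3.1 yields a thinning whose observed vector $\mathbf O'$ is centered and matches the cumulants of $\mathbf O$, up to order $2m$, within $\epsilon_1$.

*Matching moments.* By (1) and (2), the cumulants of order $r\leq2m$ of $\mathbf O$, and hence of $\mathbf O'$, have size at most $(Cm)^{3r}$. By the partition formula, corresponding moments differ by at most a moderate multiple of $\epsilon_1$. Choose $\epsilon_1$ so that all joint moments up to order $2m$ agree within $e^{-pm}$.

*Matching distributions.* Let $\varphi,\varphi'$ be the characteristic functions of $\mathbf O,\mathbf O'$. Taylor's theorem, (1) and $(2m)!/m!\geq m^m$ give

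$$|\varphi(t)-\varphi'(t)|\leq e^{-pm}e^{\sqrt p|t|}+\frac{2\,\mathbb E(t\cdot\mathbf O)^{2m}}{(2m)!}\leq e^{-pm+\sqrt p|t|}+4\Big(\frac{2|t|^2}m\Big)^m.$$

This is at most $5\cdot2^{-m}$ for $|t|\leq\sqrt m/2$. Let $f,f'$ be the densities of $\mathbf O+\sigma Z$ and $\mathbf O'+\sigma Z$. Splitting Plancherel's integral at that radius,

$$\|f-f'\|_2^2=(2\pi)^{-p}\int|\varphi-\varphi'|^2e^{-\sigma^2|t|^2}\,dt\leq Ce^{-2cm},$$

with $c,C>0$ depending on $p,\sigma$. Both densities have bounded second moments. So for every radius $R$, the Cauchy–Schwarz and Chebyshev inequalities give

$$\|f-f'\|_1\leq CR^{p/2}e^{-cm}+CR^{-2}.$$

With $R=e^{cm/p}$ the right side is exponentially small in $m$. Take $m$ to be a large multiple of $\log(1/\epsilon)$ in (5). $\square$

The Gaussian need not come from an instrument. Suppose that the noise terms of the observed variables have Gaussian components, and that these contribute covariance at least $\sigma^2I$ to $\mathbf O$. Remove those components, apply the theorem, and restore them. The conclusion then holds for the law of $\mathbf O$ itself.

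## 6 Counting Confounders through Gaussian Error

For two observed variables, the rank conditions of Schkoda et al. [2024] use cumulants of order greater than $\ell$ to count $\ell$ confounders. Inequalities can do better. We use polynomials of degree $O(m)$ to verify on the order of $m^p$ confounders. The favorable model has rare shocks in many directions. The shocks are so rare that a rival model cannot explain one of them as a coincidence of two others.

**Theorem 6.1.** *Let $\sigma>0$. There is $C=C(p,\sigma)$ such that, for all integers $m\geq2$ and $n\geq m^{Cm}/\alpha$, some $\alpha$-bound satisfies $L\geq m^p/2$ with probability at least $1-\alpha$ under a faithful model with $|\mathbf O|\leq1$.*

*Proof of Theorem 6.1.* Let $V$ consist of the standard basis vectors and all $a\in\{1,\dots,m\}^p$ with $\gcd(a_1,a_2)=1$. No two elements of $V$ are proportional. Let $N=|V|$. The reciprocal squares of the primes sum to less than $1/2$, so $m^p/2\leq N-p\leq m^p$. Put $h=1/(Nm\sqrt p)$ and $\delta=h^2/10$.

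*The statistics.* Let $s=2m+4$ and $\omega(x)=\prod_i\big(\frac{\sin(x_i/s)}{x_i/s}\big)^s$. Define

$$f_0(x)=\Big(1-\frac{|x|^2}{\delta^2}\Big)\omega(x),$$

$$f_a(x)=\Big(1-\frac{|x-ha|^2}{\delta^2}\Big)\omega(x)\prod_{i=1}^p\ \prod_{\substack{0\leq r\leq m\\ r\neq a_i}}(x_i-hr)^2\qquad(a\in V).$$

Since $0\leq\omega\leq1$ and $hm+\delta\leq1$,

$$f_a(x)\leq\mathbf 1\{|x-ha|<\delta\}\qquad(a\in V\cup\{0\}).\tag{6}$$

For $a\in V$, the function $f_a$ vanishes on $h\{0,\dots,m\}^p$ except at $ha$, where it is at least $m^{-Cm}$.

The polynomial factor of each $f_a$ has degree at most $s-2$ in each variable, and $\omega(x)\leq\prod_i((s+1)/(1+|x_i|))^s$. Hence $|f_a(x)|\leq m^{Cm}\prod_i(1+|x_i|)^{-2}$. The Fourier transform of $\omega$ is supported in $[-1,1]^p$, and multiplication by a polynomial preserves this property. So $\hat f_a$ is supported in that cube and bounded by $m^{Cm}$.

Let $g_a$ be the inverse transform of $\hat f_a(t)e^{\sigma^2|t|^2/2}$. Under every model,

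$$\mathbb Eg_a(\mathbf O+\sigma Z)=\mathbb Ef_a(\mathbf O).$$

Choose $\Lambda=m^{Cm}\geq\max(10,N+1)$ so that all $|f_a|$ and $|g_a|$ are at most $\Lambda$ and all $f_a(ha)$ are at least $1/\Lambda$.

*The favorable model.* Let $\mathbf O^*=h\sum_{a\in V}\xi_aa$, where the $\xi_a$ are independent Bernoulli variables with parameter $\eta=\Lambda^{-10}$. The basis vectors carry the noise terms of the observed variables and the other vectors carry hidden variables. There are no other edges, so the model is faithful, and $|\mathbf O^*|\leq1$. Considering separately the cases of zero, one and several shocks, we get

$$\mathbb Ef_0(\mathbf O^*)\geq1-(1+\Lambda)N\eta\geq1-\Lambda^{-8},$$

$$\mathbb Ef_a(\mathbf O^*)\geq\frac\eta{2\Lambda}-\Lambda N^2\eta^2\geq4\Lambda^{-12}\qquad(a\in V).$$

Set $L=N-p$ if, for every $a\in V\cup\{0\}$, the sample mean of $g_a$ is within $\Lambda^{-12}$ of $\mathbb Ef_a(\mathbf O^*)$. Otherwise set $L=0$. Let $n\geq\Lambda^{27}/\alpha$. By Chebyshev's inequality, under any model, all these sample means are within $\Lambda^{-12}$ of their true expectations with probability at least $1-\alpha$. In particular, $L=N-p$ with that probability under the favorable model.

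*Validity.* Let $M$ be any model under which $L=N-p$ has probability greater than $\alpha$. This event then meets the event that all sample means are accurate. By (6), with $\beta=2\Lambda^{-8}$,

$$\mathbb P(|\mathbf O|<\delta)\geq1-\beta,\qquad\mathbb P(|\mathbf O-ha|<\delta)\geq2\Lambda^{-12}\quad(a\in V).\tag{7}$$

Write $\mathbf O=\sum_{j\leq d}Y_j$ as a $d$-sum with $d=p+\ell(M)$. Suppose for a contradiction that $d<N$.

By conditioning on the other summands in (7), each $Y_j$ lies in some ball of radius $\delta$ with probability at least $1-\beta$. So there is a point $y_j$ on its line with $\mathbb P(|Y_j-y_j|>2\delta)\leq\beta$. Call $j$ *active* when $|Y_j-y_j|>2\delta$. With positive probability no index is active and $|\mathbf O|<\delta$. Therefore $|\sum_jy_j|\leq(2d+1)\delta$.

By independence, two or more indices are active with probability at most $d^2\beta^2/2\leq2\Lambda^{-14}$. So for each $a\in V$, (7) provides an outcome with $|\mathbf O-ha|<\delta$ in which all indices, except perhaps one index $j$, are inactive. For this outcome,

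$$|ha-(Y_j-y_j)|\leq\delta+(2d+1)\delta+2(d-1)\delta\leq4N\delta.$$

Thus each $a\in V$ is within $4N\delta/h=0.4/(m\sqrt p)$ of one of the $d$ lines. Since $d<N$, two distinct vectors $a,a'$ are that close to the same line. The parallelogram they span has area at most $0.4(|a|+|a'|)/(m\sqrt p)\leq0.8$. But linearly independent integer vectors span area at least one. Hence $\ell(M)\geq N-p$, and $L$ is an $\alpha$-bound. $\square$

## 7 Main Result and Discussion

**Theorem 7.1.** *Let $p\geq2$ and $0<\alpha<1/2$.*

1. *$K_0(n)=\infty$ if $n\geq2+2\lceil\log(1/\alpha)/\log(16/13)\rceil$, whereas $K_0(n)\leq n$ if $n<\frac12\log\frac1{2\alpha}$.*
2. *For every $\sigma>0$ there are $c,C>0$ such that, for all large $n$,*

$$c\Big(\frac{\log n}{\log\log n}\Big)^p\leq K_\sigma(n)\leq k_n:=C(\log n)^{p+2}(\log\log n)^2.$$

*Proof of Theorem 7.1.* Part (1) follows from Theorems 4.2 and 4.3. The lower bound in (2) is Theorem 6.1 with $m$ a small multiple of $\log n/\log\log n$.

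For the upper bound, suppose that an $\alpha$-bound satisfies $P^n_{M,\sigma}(L\geq k)\geq1/2$, where $M$ is faithful with light-tailed $\mathbf O$. Theorem 5.3 with $\epsilon=n^{-2}$ gives a thinning $M'$ with $\ell(M')\leq k_n$ and $\mathrm{TV}(P^n_{M,\sigma},P^n_{M',\sigma})\leq1/n$. For large $n$ we get $P^n_{M',\sigma}(L\geq k)\geq1/2-1/n>\alpha$. Validity of $L$ forces $k\leq\ell(M')$. $\square$

Because thinning preserves total effects, the same argument applies to causal conclusions. Call a class of faithful models **hereditary** if it contains the thinnings of its members. Examples are the classes defined by upper and lower bounds on the sizes of the nonzero entries of $B$, together with any translation-invariant assumptions on the noise terms of the observed variables.

**Corollary 7.2.** *Let $\sigma>0$ and $n\geq5$. Consider a method that uses $n$ observations to make a claim about ancestry or total effects among the observed variables. Suppose that it errs with probability at most $\alpha$ on every member of a hereditary class that has at most $k_n$ hidden variables. Then it errs with probability at most $\alpha+1/n$ on every member with light-tailed $\mathbf O$, whatever its number of hidden variables.*

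*Proof of Corollary 7.2.* Take $M'$ as in the last proof. It belongs to the class, the same claims are true in $M$ and $M'$, and their sampling distributions differ by at most $1/n$. $\square$

Genin [2021, Theorem 6.6] shows that knowing the exact number of confounders separates the orientation hypotheses. It is tempting to substitute a generous upper bound for that knowledge. Corollary 7.2 limits what such a bound can achieve. With light tails and Gaussian error, a method that guards against $k_n$ confounders already guards against all of them.

The ceiling needs both the measurement error and a restriction on scale or tails. Theorem 4.2 shows the need for the first. For the second, note that $\mathbf O+\sigma Z$ is itself a $(2p+\ell(M))$-sum. One can therefore apply Lemma 4.1 with $d=2p+k-1$ and magnify the construction until $\gamma$ dwarfs $\sigma$. The models in that lemma are contrived, and we do not offer its test for practical use. They show that sample size alone places no limit on the number of confounders that can be verified.

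Theorem 7.1 locates the exponent of $\log n$ between $p$ and $p+2$, and we have not determined it exactly. The factor $(\log n)^p$ in the upper bound counts cumulants. The two further factors are the cost of avoiding small fractional weights in Lemma 5.2. A smaller approximating model might be found by also moving the coefficients of the hidden variables, which thinning never does.

## A Appendix

The proof uses the change of coordinates of Lewis [1978] and samples in those coordinates, as in Talagrand [1990] and Cohen and Peng [2015]. The first step is in the spirit of the outlier removal of Dunagan and Vempala [2004]. The sampled vectors receive large weights, which leaves room to correct the error made by rounding all other weights to integers.

*Proof of Lemma 5.2.* Discard zero vectors. Put

$$q=8\log(8D),\qquad\tau=\frac1{128mq},\qquad\epsilon'=\frac\epsilon{7D},\qquad Q=\lceil D/\tau\rceil.$$

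For each standard basis vector $\mathbf i_a$, add $Q$ *dummy* vectors equal to $(\epsilon'/Q)\mathbf i_a$. We will find admissible weights that reproduce the sum of the enlarged family exactly and give the dummies total weight at most $6DQ$. Deleting the dummies then causes an error of at most $7DQ\cdot\epsilon'/Q=\epsilon$.

*Step 1: set aside the influential vectors.* For an index set $J$ containing all dummies, let

$$\Phi(J)=\min_{U\text{ invertible}}\ \sum_{j\in J}|UF_j|-\log|\det U|.$$

By Hadamard's inequality the objective is at least $\sum_a(\epsilon'|U\mathbf i_a|-\log|U\mathbf i_a|)$. So its sublevel sets are bounded. They also stay away from singular matrices, and hence the minimum is attained. The same inequality and the choice $U=I$ give

$$D(1+\log\epsilon')\leq\Phi(J)\leq2.$$

At a minimizer write $G_j=UF_j=\lambda_j\theta_j$, with $\lambda_j>0$ and $|\theta_j|=1$. Differentiating along $(I+tH)U$ for every matrix $H$ gives

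$$\sum_{j\in J}\lambda_j\theta_j\theta_j^T=I,\qquad\text{and so}\qquad\sum_{j\in J}\lambda_j=D.\tag{8}$$

Dummies come in groups of $Q$ equal vectors, so they have $\lambda_j\leq\tau$.

Start with all indices. While some $\lambda_j>\tau$, give that index weight one, remove it from $J$, and minimize again. Each removal lowers $\Phi$ by more than $\tau$, as the old $U$ shows. So there are at most $D(1+\log(1/\epsilon'))/\tau$ removals. From now on, sums range over the final $J$, for which (8) holds and all $\lambda_j\leq\tau$.

Let $u=\sum_jG_j$ and $\mathcal Z=\{\sum_jx_jG_j:|x_j|\leq1\}$. By (8), every vector $y$ equals $\sum_j(\theta_j\cdot y)G_j$. In particular, $\mathcal Z$ contains the unit ball.

*Step 2: choose the vectors with large weights.* Put each $j$ in a set $T$ independently with probability $\pi_j=q\lambda_j\leq1$. Let

$$u'=\sum_{j\in T}\frac{G_j}{\pi_j}=\frac1q\sum_{j\in T}\theta_j,\qquad\Gamma=\frac1q\sum_{j\in T}\theta_j\theta_j^T.$$

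We claim that each of the following fails with probability at most $1/8$:

$$|T|\leq8qD,\qquad\sum_{\text{dummy }j\in T}\frac1{\pi_j}\leq8DQ,\qquad\Gamma\succeq\frac I2,\qquad u'-u\in2\mathcal Z.\tag{9}$$

For the first two, use Markov's inequality. For the third, use Theorem 2.2.

For the fourth, let $y=u'-u$ and let $\theta$ be a unit vector. Then $\frac q2\theta\cdot y$ is a sum of independent centered terms bounded by $1/2$. By (8), their variances sum to at most $q/4$. Since $e^x\leq1+x+x^2$ for $|x|\leq1$, we get $\mathbb Ee^{\pm q\theta\cdot y/2}\leq e^{q/4}$. Also $x^2\leq e^{q(|x|-1)/2}$ for $|x|>1$. Hence

$$\mathbb E\big[(\theta\cdot y)^2\,\mathbf 1\{|\theta\cdot y|>1\}\big]\leq2e^{-q/4}.$$

In the expansion $y=\sum_j(\theta_j\cdot y)G_j$, the terms with $|\theta_j\cdot y|\leq1$ sum to a point of $\mathcal Z$. Let $z$ be the sum of the others. By (8) and Cauchy–Schwarz,

$$|z|^2\leq\sum_j\lambda_j(\theta_j\cdot y)^2\,\mathbf 1\{|\theta_j\cdot y|>1\}.$$

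So $\mathbb E|z|^2\leq2De^{-q/4}<1/8$. When $|z|\leq1$ we have $z\in\mathcal Z$, which proves the claim. Fix a set $T$ satisfying (9).

*Step 3: represent the remainder.* By (9), $u-u'/4=\frac34u-\frac14y$ equals $\sum_jx_jG_j$ with all $x_j\in[1/4,5/4]$. Apply Carathéodory's theorem for cones to the vectors $(G_j,\mathbf 1\{j\text{ dummy}\})\in\mathbb R^{D+1}$. We obtain $x'_j\geq0$, at most $D+1$ of them nonzero, such that

$$\sum_jx'_jG_j=u-u'/4,\qquad\sum_{\text{dummy }j}x'_j\leq\tfrac54DQ.$$

*Step 4: round and correct.* Independently round each $x'_j$ to $n_j\in\{\lfloor x'_j\rfloor,\lceil x'_j\rceil\}$ with $\mathbb En_j=x'_j$. The error $\Delta=\sum_j(x'_j-n_j)G_j$ satisfies

$$\Delta=\Gamma\Gamma^{-1}\Delta=\sum_{i\in T}\beta_i\frac{G_i}{\pi_i},\qquad\text{where }\beta_i=\theta_i\cdot\Gamma^{-1}\Delta.$$

Each $\beta_i$ is a sum of independent centered terms. The squared lengths of their ranges sum to at most

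$$\sum_j\lambda_j^2(\theta_j\cdot\Gamma^{-1}\theta_i)^2\leq\tau|\Gamma^{-1}\theta_i|^2\leq4\tau.$$

Hoeffding's inequality gives $\mathbb P(|\beta_i|>1/8)\leq2e^{-1/(128\tau)}\leq2e^{-q}$. Since $16qDe^{-q}<1$, some rounding has $|\beta_i|\leq1/8$ for all $i\in T$. Fix it, and for $j\in J$ set

$$w_j=\begin{cases}n_j+(\frac14+\beta_j)/\pi_j,&j\in T,\\ n_j,&j\notin T.\end{cases}$$

Then $\sum_jw_jG_j=(u-u'/4-\Delta)+u'/4+\Delta=u$. Applying $U^{-1}$ and restoring the vectors set aside in Step 1 reproduces the sum of the enlarged family.

Weights outside $T$ are nonnegative integers, and weights in $T$ are at least $1/(8q\tau)\geq m$. The dummies have total weight at most $(\frac54+1+3)DQ\leq6DQ$. Finally, the number of nonzero weights is at most

$$128mqD\big(1+\log(7D/\epsilon)\big)+8qD+D+1,$$

which has the required order. $\square$
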